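# Commonly Knowing Whether over Arbitrary Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Grossi, Kooi, Su and Verbrugge axiomatized 'commonly knowing whether' over $\mathcal S5$-frames, where it reduces to common knowledge. This paper studies their operator $Cw_5$, the conjunction of all iterations of individual 'knowing whether', over the class of all frames. For every finite group of agents we give a sound and weakly complete finitary proof system, and we prove the finite model property and decidability. With modus ponens, necessitation and replacement as rules, finitely many axiom schemas suffice exactly when there is one agent. When 'knowing that' is added, the logic remains axiomatizable and decidable over serial frames, but satisfiability over all frames becomes $\Sigma^1_1$-complete.

## 1 Introduction

Common knowledge arises by iterating 'knowing that' along every sequence of agents. Since 'knowing that' is a normal modality, the infinite conjunction amounts to truth at all reachable worlds, and an induction principle axiomatizes it.

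The same iteration can be applied to 'knowing whether', whose basic logic is axiomatized in [2]. The result is $Cw_5$, one of five definitions of 'commonly knowing whether' proposed by Fan, Grossi, Kooi, Su and Verbrugge [1]. Their completeness theorem concerns $\mathcal S5$-frames, over which $Cw_5\varphi$ just says that $\varphi$ or $\neg\varphi$ is common knowledge. Herzig and Perrotin [5] gave another axiomatization in that setting. Without reflexivity the reduction fails: $Cw_5$ is not expressible with common knowledge [1]. The difficulty of a completeness proof for $Cw_5$ was raised by Su [8], and [1] leaves axiomatizations beyond $\mathcal S5$ to future work. We know of no earlier axiomatization or decision procedure for $Cw_5$ over all frames.

We remove the assumption on the frames. For every finite nonempty group of agents we prove the following.

1. The logic of 'knowing whether' and $Cw_5$ over all frames has a sound and weakly complete finitary proof system, with no induction axiom. It has the finite model property and is decidable. The same holds over serial frames when 'knowing that' is added (Theorem 2).
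2. With the rules used in [1], the first of these logics is finitely axiomatizable if and only if there is one agent (Theorem 3).
3. Over all frames, adding 'knowing that' makes satisfiability $\Sigma^1_1$-complete (Theorem 4). Hence $Cw_5$ is not even expressible in the modal $\mu$-calculus, which strengthens the expressivity theorem of [1].

The main tool is that one sufficiently long iteration of 'knowing whether' can be made true or false without disturbing the others. It is related to the observation of Hart, Heifetz and Samet [4] that successive 'knowing whether' statements are logically independent, and it uses the connection with parity found in [1] for binary trees. High undecidability is known for iterated relativization [6] and iterated substitution [9]. In Theorem 4 only 'knowing whether' is iterated.

Section 2 fixes the definitions. Section 3 proves the independence property. Section 4 presents the proof systems and their completeness. Section 5 deals with undecidability and expressivity, and Section 6 lists open questions.

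## 2 Definition of 'Commonly Knowing Whether'

Fix a denumerable set of propositional variables and a finite nonempty set of agents $G=\{1,\dots,|G|\}$. We write $G^*$ for the set of finite words over $G$, $\varepsilon$ for the empty word, $G^+$ for the nonempty words and $G^n$ for the words of length $n$. From now on $Cw$ means $Cw_5$. There are two languages:

$$
\begin{array}{ll}
\mathbf{Cw} & \varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid Kw_i\varphi\mid Cw\varphi\\
\mathbf{KCw} & \varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid Kw_i\varphi\mid Cw\varphi\mid K_i\varphi
\end{array}
$$

Put $\nabla_i\varphi:=\neg Kw_i\varphi$. For $s=s_1\dots s_n$, put $Kw_s\varphi:=Kw_{s_1}\cdots Kw_{s_n}\varphi$, and define $K_s\varphi$ and $\nabla_s\varphi$ in the same way. For $s=\varepsilon$ all three are $\varphi$.

**Definition 1.** Formulas are interpreted in Kripke models, with the usual Boolean clauses and:

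- $w\vDash K_i\varphi$ iff $\varphi$ holds at all $i$-successors of $w$;
- $w\vDash Kw_i\varphi$ iff all $i$-successors of $w$ agree on $\varphi$;
- $w\vDash Cw\varphi$ iff $w\vDash Kw_s\varphi$ for all $s\in G^+$.

The class of all frames is $\mathcal K$, and the class of frames in which every relation is serial is $\mathcal D$.

**Definition 2.** The *$\varphi$-trace* of $w$ is $\mathrm{tr}_\varphi(w)=\{s\in G^*\mid w\vDash\nabla_s\varphi\}$.

For $s\neq\varepsilon$, the formulas $\nabla_s\varphi$ and $\neg Kw_s\varphi$ are equivalent. Traces obey the recurrence

$$
is\in\mathrm{tr}_\varphi(w)\iff s\in\mathrm{tr}_\varphi(v)\text{ for some but not all $i$-successors $v$ of $w$.}\tag{1}
$$

So $Cw\varphi$ holds at $w$ iff $\mathrm{tr}_\varphi(w)\subseteq\{\varepsilon\}$. Equivalently, for each $i$ all $i$-successors of $w$ have the same $\varphi$-trace.

A *quasi-model* is a Kripke model in which the formulas $Cw\varphi$ are treated as further propositional variables, with arbitrary truth sets. Every model can be regarded as a quasi-model, and (1) holds in all quasi-models.

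## 3 Independence among the Iterations of 'Knowing Whether'

In this section formulas belong to $\mathbf{KCw}$.

### 3.1 Trees and Bases

**Definition 3.** *Trees* are defined inductively. The symbol $o$ is a tree. If $A$ is a finite set of variables and each $S_i$ is a finite nonempty set of trees, then $\langle A;(S_i)_{i\in G}\rangle$ is a tree.

The trees are the worlds of one serial model. At $\langle A;(S_i)\rangle$ the true variables are those in $A$, and the $i$-successors are the members of $S_i$. The tree $o$ satisfies no variable and is its own only successor for each agent.

Every tree generates a finite submodel. By (1), no word in a trace of a tree is longer than the height of the tree, where $o$ has height $0$. In particular, these traces are finite.

We write $w[i:=S]$ for the tree with $i$-successor set $S$ whose variables and other successor sets are those of $w$. If $S$ is already the set of $i$-successors of $w$, this tree satisfies the same formulas as $w$, also when $w=o$.

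Write $\varphi\simeq\psi$ if $\varphi\leftrightarrow\psi$ holds at all trees or $\varphi\leftrightarrow\neg\psi$ holds at all trees. This equivalence relation is preserved by each $\nabla_i$. Call $\varphi$ *trivial* if $\varphi\simeq\top$.

**Lemma 1.** *Let $\varphi$ and $\psi$ be nontrivial.*

(a) *Every $\nabla_s\varphi$ is nontrivial.*

(b) *If $\nabla_s\varphi\simeq\nabla_t\psi$ and $|s|\le|t|$, then $t=su$ and $\varphi\simeq\nabla_u\psi$ for some $u$.*

(c) *If $\nabla_s\varphi\simeq\nabla_t\varphi$, then $s=t$.*

*Proof.* Take trees $v,v'$ that disagree on $\varphi$. Then $\nabla_i\varphi$ is true at $o[i:=\{v,v'\}]$ and false at $o$. This gives (a).

Suppose $\nabla_i\varphi\simeq\nabla_j\psi$. Both formulas are false at $o$, so they agree at all trees. The tree $o[i:=\{v,v'\}]$ shows that $i=j$. The trees $o[i:=\{o,w\}]$, for arbitrary $w$, show that $\varphi\simeq\psi$. Iterating gives (b).

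If (c) failed, then (b) would give $\varphi\simeq\nabla_u\varphi$ for some $u\ne\varepsilon$. The formulas $\nabla_{u^n}\varphi$, $n\ge1$, would then agree at all trees. By (a), some tree would have an infinite trace. ∎

**Definition 4.** Let $\Psi=(\psi_1,\dots,\psi_m)$. For $0\le k\le m$, let $L_k$ consist of the formulas built from variables and $Cw\psi_1,\dots,Cw\psi_k$ by $\neg,\wedge,Kw_i,K_i$. Put $L(\Psi)=L_m$. We call $\Psi$ a *basis* if

- each $\psi_k$ is a nontrivial member of $L_{k-1}$, and
- $\psi_k\not\simeq\nabla_u\psi_l$ for all $k\neq l$ and $u\in G^*$.

Fix a basis, and let $J=\{1,\dots,m\}\times G^+$. We say that the *pair* $(k,s)$ holds at a tree if $\nabla_s\psi_k$ does, and we call $|s|$ its length. By Lemma 1, each pair in $J$ holds at some tree, and any two of them disagree at some tree.

**Lemma 2.** *For every finite set $X$ of pairs of length at least $5$, there is a tree at which the true pairs of length at least $5$ are exactly those in $X$.*

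*Proof.* Let $\mathcal B_0$ consist of the sets $\{x\in J\mid x\text{ holds at }w\}$, for trees $w$. These sets are finite, and $o$ yields $\emptyset$. Let $\mathcal B_{n+1}$ consist of the sets $\bigcup\mathcal S\setminus\bigcap\mathcal S$, for finite nonempty $\mathcal S\subseteq\mathcal B_n$. Every $\mathcal B_n$ contains $\emptyset$. So $\mathcal B_{n+1}$ contains the finite unions of members of $\mathcal B_n$, as well as the symmetric difference $\triangle$ of any two.

Let $x\in J$ and choose $A\in\mathcal B_0$ with $x\in A$. For each $y\in A\setminus\{x\}$, choose $B_y\in\mathcal B_0$ containing exactly one of $x,y$. One of $B_y$ and $A\triangle B_y$ contains $y$ but not $x$. Let $D$ be the union of the sets so selected. Then $D$ and $D\cup A$ lie in $\mathcal B_2$, and their symmetric difference is $\{x\}$. Hence $\mathcal B_4$ contains every finite subset of $J$.

We show by induction on $n$ that for every family $(A_u)_{u\in G^n}$ in $\mathcal B_n$ there is a tree at which $(k,us)$ holds iff $(k,s)\in A_u$, for all $u\in G^n$ and $(k,s)\in J$. For $n=0$ this is the definition. For the step, write $A_{iu}=\bigcup_l B^l_{iu}\setminus\bigcap_l B^l_{iu}$ with $B^l_{iu}\in\mathcal B_n$. By repeating sets, we may let $l$ range over one common finite set. Let $v_i^l$ be a tree for the family $(B^l_{iu})_u$. By (1), any tree whose $i$-successors are the $v_i^l$ is as required.

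The case $n=4$ proves the lemma. ∎

### 3.2 Changing a Single Iteration

Lemma 2 gives no control over short words or over other formulas. The following theorem supplies it.

**Theorem 1.** *Let $\Psi$ be a basis with $m\ge1$, and let $\Phi\subseteq L_{m-1}$ be finite. There is a number $N$ such that, for every tree $w$ and every word $s$ with $|s|>N$, some tree $w'$ satisfies the following:*

- *$w'$ agrees with $w$ on $\Phi$;*
- *$\mathrm{tr}_{\psi_k}(w')=\mathrm{tr}_{\psi_k}(w)$ for all $k<m$;*
- *$\mathrm{tr}_{\psi_m}(w')=\mathrm{tr}_{\psi_m}(w)\,\triangle\,\{s\}$.*

*Proof.* We may assume that $\Phi$ contains $\psi_1,\dots,\psi_m$ and is closed under subformulas. List it without repetition as $\theta_1,\dots,\theta_f$, with subformulas first. Note that $Cw\psi_m\notin\Phi$.

A *test* is a member of $\Phi$ or of $J$. We also regard the test $\psi_k$ as the pair $(k,\varepsilon)$. For a pair $c=(k,s)$ and a word $u$, put $u\cdot c=(k,us)$. A *target* is a pair $(m,s)$ with $s\neq\varepsilon$. Let $\Lambda_a$ consist of $\theta_1,\dots,\theta_a$ and all pairs $(k,s)$ such that $\psi_k$ is among these formulas. Thus $\Lambda_0$ is empty and $\Lambda_f$ contains all tests.

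Two sets $S,S'$ of trees *match* on a test if it takes the same set of truth values on $S$ as on $S'$. The trees $w[i:=S]$ and $w[i:=S']$ compare as follows.

- **(M1)** For every pair $c$, they agree on $j\cdot c$ when $j\ne i$. They agree on $i\cdot c$ if $S,S'$ match on $c$.
- **(M2)** If $S,S'$ match on all tests in $\Lambda_a$ other than targets, they agree on every $\theta_b$ with $b\le a+1$.
- **(M3)** If $S,S'$ match on all tests except a target $t$, they agree on all tests except possibly $i\cdot t$.

Here (M1) is immediate from (1). We prove (M2) by induction on $b$. Variables and Boolean combinations are clear. If $\theta_b$ is $K_j\theta$ or $Kw_j\theta$, then $S,S'$ match on $\theta$. If $\theta_b$ is $Cw\psi_k$, then $k<m$ and $S,S'$ match on all $(k,s)$, so (M1) applies. Finally, (M3) follows from (M1) and (M2).

For a target $t$, a *$t$-twin* of a tree is a tree that differs from it on $t$ and on no other test. A tree is *$t$-flexible* if it has a $t$-twin. Call $(E,t)$ *good* if $E$ is a finite set of tests, $t\notin E$, and every tree agrees outside $E\cup\{t\}$ with some $t$-flexible tree.

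If $(\emptyset,t)$ is good, then every tree has a $t$-twin. So it suffices to show that $(\emptyset,t)$ is good for all sufficiently long $t$.

**Step 1: a first good pair.** Let $E_0$ consist of $\Phi$ and the pairs of length at most $5$. We show that $(E_0,t)$ is good for all but finitely many targets $t$.

For each target $t$ of length at least $5$, let $z_t$ be a tree given by Lemma 2 for $X=\{t\}$. Classify these targets by the values at $z_t$ of the members of $\Phi$ and the pairs of length at most $4$. There are finitely many classes. So all but finitely many $t$ share their class with two other targets $t',t''$. For such $t$ and any $i$, the trees

$$
v=o[i:=\{z_{t'},z_{t''}\}],\qquad v'=o[i:=\{z_t,z_{t'},z_{t''}\}]
$$

are $(i\cdot t)$-twins, by (1) and (M3).

Now take any agent $j$ and any tree $w$. Consider a tree with $j$-successor set $\{v,y_j\}$ and $l$-successor sets $\{o,y_l\}$ for $l\ne j$. On such sets, (1) computes a symmetric difference. Since traces are finite, Lemma 2 lets us choose the $y_l$, $l\in G$, so that this tree agrees with $w$ on all pairs of length at least $6$. Replacing $v$ by $v'$ produces a $(ji\cdot t)$-twin. Hence $(E_0,ji\cdot t)$ is good, which completes Step 1.

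**Step 2: removing one exception.** Fix $a<f$. For a finite set $E$ of tests put

$$
E^i=\{\theta_b\mid b>a+1\}\cup\{i\cdot c\mid c\in E\text{ is a pair}\}.
$$

Suppose that $(E,t)$ is good and $E\cap\Lambda_a=\emptyset$. Then $E^i\cap\Lambda_a=\emptyset$ as well. By (M1) and (M2), if $S,S'$ match outside $E\cup\{t\}$, then $w[i:=S]$ and $w[i:=S']$ agree outside $E^i\cup\{i\cdot t\}$. We prove, for all agents $i,j$:

- **(A)** $(E^i,\ i\cdot t)$ is good.
- **(B)** For every pair $c\in E$, $\big((E^i)^j\setminus\{ji\cdot c\},\ ji\cdot t\big)$ is good.

For (A), replace each $i$-successor $v$ of a given tree by a $t$-flexible tree $v^*$ that agrees with $v$ outside $E\cup\{t\}$. It remains to find a twin of the result. If $t$ is constant on the new successor set, add a $t$-twin of one member. Otherwise replace the members falsifying $t$ by $t$-twins. By (M3), this changes $i\cdot t$ and no other test.

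For (B), we use the following observation, which applies to any good $(E,t)$ and any test $c$.

> $(*)$ For every finite nonempty set $S$ of trees there is a finite set $S'$ that matches $S$ outside $E\cup\{t\}$, consists of members of $S$ and $t$-flexible trees, and contains a $t$-flexible tree. Moreover, $c$ is constant on $S'$ iff it is constant on $S$.

Indeed, if $c$ is not constant on $S$, add any $v^*$ with $v\in S$. If $c$ is constant on $S$ and has the same value at some $v^*$, add that $v^*$. Otherwise $c$ has the opposite value at every $v^*$, and we take $S'=\{v^*\mid v\in S\}$.

Apply $(*)$ to the $i$-successors of a tree, and then add a $t$-twin of a flexible member. Since $c\ne t$, this shows:

> $(**)$ Every tree agrees, both on $i\cdot c$ and outside $E^i\cup\{i\cdot t\}$, with a tree at which $i\cdot t$ holds.

Now take any tree $w$ and modify its set of $j$-successors in three stages.

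1. Replace each member according to $(**)$.
2. Apply $(*)$ to the result, with the good pair $(E^i,i\cdot t)$ and the test $i\cdot c$.
3. Replace the members introduced in stage 2 by twins where necessary, so that $i\cdot t$ holds throughout.

Call the resulting set $S'$. It matches the original set outside $E^i\cup\{i\cdot t\}$, and $i\cdot c$ is constant on both sets or on neither. Therefore $w[j:=S']$ agrees with $w$ on $ji\cdot c$ and outside $(E^i)^j\cup\{ji\cdot t\}$. It falsifies $ji\cdot t$. Adding a twin of a flexible member of $S'$ makes $ji\cdot t$ true and changes no other test. This proves (B).

**Step 3: removing all exceptions.** Let $(E,t)$ be good, with $|E|\le r$ and $E\cap\Lambda_a=\emptyset$, where $a<f$. After one application of (A), the exceptions lying in $\Lambda_{a+1}$ are pairs, and there are at most $r$ of them. A further application of (A) does not increase their number, and applying (B) to one of them decreases it.

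Each letter prefixed to the target increases the total number of exceptions by at most $f$. So for every word $u$ of length $2r+1$ there is a good $(E',u\cdot t)$ with

$$
E'\cap\Lambda_{a+1}=\emptyset\qquad\text{and}\qquad |E'|\le r+(2r+1)f.
$$

Repeat this for $a=0,\dots,f-1$, starting from $E_0$. We obtain a number $H$, independent of $t$, such that $(\emptyset,u\cdot t)$ is good whenever $(E_0,t)$ is good and $|u|=H$. By Step 1, this covers all sufficiently long targets. ∎

## 4 Axiomatization

### 4.1 Proof Systems and Soundness

The operator $K_i$ is not definable in $\mathbf{Cw}$, but it is definable wherever $i$ is ignorant of some given formula. This is the 'almost-definability' of [2]. For a finite list $\Theta$ of formulas, put

$$
Ig_i:=\bigvee_{\chi\in\Theta}\neg Kw_i\chi,\qquad
K_i^\Theta\xi:=\bigvee_{\chi\in\Theta}\big(\neg Kw_i\chi\wedge Kw_i\xi\wedge Kw_i(\chi\to\xi)\big).
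$$

In every quasi-model, $K_i^\Theta\xi$ is equivalent to $Ig_i\wedge K_i\xi$. The reason is that if all $i$-successors falsify $\xi$, then $\chi\to\xi$ agrees with $\neg\chi$ on them.

**Definition 5.** Fix a formula $\varphi$ and a list $\Theta$. For $a\in G^*$ with $|a|\le n$, define

$$
Z^n:=\bigwedge_{u\in G^n}Cw\,Kw_u\varphi,\qquad O^n_\varepsilon:=Z^n,\qquad O^{n+1}_{ia}:=Z^{n+1}\vee K_i^\Theta O^n_a .
$$

For $k\ge0$, $B\subseteq G^k$ and $|a|+k\le n$, define

$$
Q^n_{\varepsilon,B}:=\Big(\bigwedge_{b\in G^k\setminus B}O^n_b\Big)\to Z^n,\qquad
Q^{n+1}_{ia,B}:=\Big(Ig_i\wedge\bigwedge_{b\in B}\neg K_i^\Theta\neg O^n_{ab}\Big)\to K_i^\Theta Q^n_{a,B}.
$$

The number $k$ is part of the data even when $B$ is empty. The *$K$-forms* of these formulas are defined in the same way, with $\top$ for $Ig_i$ and $K_i$ for $K_i^\Theta$.

The formula $Z^n$ says that the $\varphi$-trace has no word longer than $n$. The formula $O^n_a$ is a sufficient reason for no such word to begin with $a$. The formula $Q^n_{a,B}$ carries information of this kind down a path labelled $a$.

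**Definition 6.** The system $\mathbb{CW}$, in the language $\mathbf{Cw}$, has the following axioms and rules.

| Axiom or rule | Name |
|---|---|
| all instances of tautologies | (TAUT) |
| $Kw_i(\chi\to\varphi)\wedge Kw_i(\neg\chi\to\varphi)\to Kw_i\varphi$ | (Kw-CON) |
| $Kw_i\varphi\to Kw_i(\varphi\to\psi)\vee Kw_i(\neg\varphi\to\chi)$ | (Kw-DIS) |
| $Kw_i\varphi\leftrightarrow Kw_i\neg\varphi$ | (Kw-$\leftrightarrow$) |
| $Cw\varphi\leftrightarrow\bigwedge_{i\in G}(Kw_i\varphi\wedge Cw\,Kw_i\varphi)$ | (Cw-Unf) |
| $\big(\bigwedge_{b\in B}O^n_{ab}\big)\to Q^n_{a,B}$ | (Cw-Path) |
| from $\varphi$ and $\varphi\to\psi$ infer $\psi$ | (MP) |
| from $\varphi$ infer $Kw_i\varphi$ and $Cw\varphi$ | (NEC) |
| from $\varphi\leftrightarrow\psi$ infer $Kw_i\varphi\leftrightarrow Kw_i\psi$ and $Cw\varphi\leftrightarrow Cw\psi$ | (RE) |

(Cw-Path) ranges over all the data of Definition 5, and $n$ is the *degree* of the instance.

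The system $\mathbb{KCW}$, in the language $\mathbf{KCw}$, extends the multi-agent normal modal logic KD by $Kw_i\varphi\leftrightarrow(K_i\varphi\vee K_i\neg\varphi)$, (Cw-Unf), the $K$-form of (Cw-Path), (NEC) and (RE).

**Lemma 3.** *Fix a quasi-model, a formula $\varphi$, a number $n_0$, and either a list $\Theta$ or the $K$-forms. Suppose that there are properties $D^n_a$ of worlds, for $|a|\le n\le n_0$, which satisfy the following whenever the indices are in this range.*

- **(D1)** *For each $k\le n$, $Z^n$ holds at $w$ iff $D^n_b(w)$ for all $b\in G^k$.*
- **(D2)** *If $Ig_i$ holds at $w$ and all $i$-successors of $w$ have $D^n_a$, then $D^{n+1}_{ia}(w)$.*
- **(D3)** *If $D^{n+1}_{ia}(w)$, then all or none of the $i$-successors of $w$ have $D^n_a$.*

*Then the corresponding instances of (Cw-Path) of degree at most $n_0$ hold everywhere.*

*Proof.* By (D1), (D2) and induction on $a$, the formula $O^n_a$ implies $D^n_a$. It therefore suffices to show that $Q^n_{a,B}$ holds at every world that has $D^n_{ab}$ for all $b\in B$. We use induction on $a$.

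For $a=\varepsilon$, the antecedent of $Q^n_{\varepsilon,B}$ supplies $D^n_b$ for the remaining $b\in G^k$, and (D1) gives $Z^n$.

For the step, suppose that $w$ has $D^{n+1}_{iab}$ for all $b\in B$ and satisfies the antecedent of $Q^{n+1}_{ia,B}$. For each $b\in B$, some $i$-successor satisfies $O^n_{ab}$, and so has $D^n_{ab}$. By (D3), all $i$-successors have it. By the induction hypothesis they all satisfy $Q^n_{a,B}$. ∎

**Proposition 1.** *$\mathbb{CW}$ is sound over $\mathcal K$, and $\mathbb{KCW}$ is sound over $\mathcal D$.*

*Proof.* The $Kw$-axioms are valid by [2], and the rules clearly preserve validity. (Cw-Unf) is valid because every nonempty word is $i$ or $si$ with $s\in G^+$.

For (Cw-Path), let $D^n_a(w)$ say that $\mathrm{tr}_\varphi(w)$ contains no word that is longer than $n$ and begins with $a$. Then (D1) follows from the meaning of $Z^n$, while (D2) and (D3) follow from (1). ∎

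### 4.2 Completeness of $\mathbb{CW}$ and $\mathbb{KCW}$

We first satisfy a consistent formula in quasi-models, and then use Theorem 1 to give the $Cw$-formulas their intended meaning, one at a time.

We use the following result of Fan, Wang and van Ditmarsch [2]. In the language with only the operators $Kw_i$, consider the system consisting of (TAUT), the three $Kw$-axioms, (MP), and (NEC) and (RE) for $Kw_i$. Every set of formulas consistent in this system is satisfiable in a Kripke model.

**Lemma 4.** *Suppose that a system in the language $\mathbf{Cw}$ contains the axioms and rules just listed. Then every formula consistent in it holds somewhere in a quasi-model in which all its theorems hold everywhere.*

*Proof.* Treat the $Cw$-formulas as variables. By the cited result, the given formula and all theorems hold together at some world of a quasi-model. For each $i$, delete the $i$-arrows leaving the worlds at which all formulas $Kw_i\xi$ hold. This changes no truth value.

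Suppose that all theorems hold at $v$, and that $v$ still has an $i$-successor. Then $v\vDash\neg Kw_i\chi$ for some $\chi$. If $\xi$ is a theorem, so are $Kw_i\xi$ and $Kw_i(\chi\to\xi)$, and hence $\xi$ holds at all $i$-successors of $v$. So the part generated by the original world is as required. ∎

**Definition 7.** The *conditions* for a formula $\psi$ are the $K$-forms of (Cw-Path) and the formulas

$$
U^n:=\ Z^n\leftrightarrow\Big(Z^{n+1}\wedge\bigwedge_{s\in G^{n+1}}Kw_s\psi\Big),
$$

all formed with $\varphi=\psi$. A formula is *$\Psi$-coherent* if, for every finite set $\Gamma$ of conditions for members of $\Psi$, it holds somewhere in a serial quasi-model in which $\Gamma$ holds everywhere.

**Lemma 5.** *Let $\alpha$ be consistent in one of the two systems, and let $\Psi$ be a basis in the language of that system. Then $\alpha$ is $\Psi$-coherent.*

*Proof.* Each $U^n$ follows from (Cw-Unf). For $\mathbb{KCW}$, the usual canonical model is therefore a suitable serial quasi-model.

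For $\mathbb{CW}$, fix $\Gamma$, and let $\Theta$ list the subformulas of $\alpha$ and of the formulas $U^n$ in $\Gamma$. Take a quasi-model from Lemma 4. Add a world $\star$ that is its own only successor for each agent, and at which all variables and all $Cw$-formulas are false. Wherever $Ig_i$ was false, replace the set of $i$-successors by $\{\star\}$. The result is serial. By induction, the members of $\Theta$ keep their truth values at the old worlds.

At $\star$, every $Z^n$ is false. Hence the $K$-form of every $O^n_a$ is false there, and the $K$-form of every $Q^n_{a,\emptyset}$ is true. It follows that all conditions hold at $\star$.

At an old world, the $K$-forms of $O^n_a$ and $Q^n_{a,B}$ now have the values that their $\Theta$-forms had before. This follows by induction on $a$. Where $Ig_i$ held, the $i$-successors are unchanged. Where it failed, both forms of $O^{n+1}_{ia}$ reduce to $Z^{n+1}$, and both forms of $Q^{n+1}_{ia,B}$ are true, by the facts about $\star$. Thus $\Gamma$ holds everywhere. ∎

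**Lemma 6 (Realization).** *If $\Psi$ is a basis, then every $\Psi$-coherent formula $\alpha\in L(\Psi)$ holds at some tree.*

*Proof.* We use induction on the length $m$ of $\Psi$. For $m=0$, $\alpha$ is a basic modal formula with a serial model. Unravel that model to the modal depth of $\alpha$, keeping only the variables of $\alpha$ and finite nonempty sets of witnessing successors. Attach $o$ below the last level.

Let $m\ge1$ and $\psi=\psi_m$.

**Step 1: applying the induction hypothesis.** Replace $Cw\psi$ in $\alpha$ by a fresh variable $q_\varepsilon$, obtaining $\alpha_0\in L_{m-1}$. Let $d$ be the modal depth of $\alpha_0$, with $Cw$-formulas counted as atoms. Let $\Phi$ be the set of subformulas of $\alpha_0,q_\varepsilon,\psi_1,\dots,\psi_m$, and take $N$ from Theorem 1.

Consider the finitely many conditions for $\psi$ that involve only $Z^0,\dots,Z^{N+d}$. In these $Z^n$, replace each conjunct $Cw\,Kw_u\psi$ by a variable $q_u$, with further fresh variables for $u\neq\varepsilon$. Let $\gamma\in L_{m-1}$ be the conjunction of the resulting conditions. In the rest of the proof, $Z,O,Q,U$ denote the formulas after this replacement.

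The formula

$$
\beta:=\alpha_0\wedge\bigwedge_{|s|\le d}K_s\gamma
$$

is $(\psi_1,\dots,\psi_{m-1})$-coherent. To see this, take the quasi-models witnessing the coherence of $\alpha$ and give $q_u$ the truth set of $Cw\,Kw_u\psi$. By the induction hypothesis, $\beta$ holds at a tree $w_0$.

Unravel $w_0$ to depth $d$, taking two copies of every $i$-successor at every step. Each *node* $x$ of this finite unravelling has an underlying tree, at which we evaluate formulas, and a *word*, which labels the path from the root to $x$. Its *rank* is $d$ minus its depth. The nodes of rank $0$ are the *leaves*. Note that $\gamma$ holds at every node.

A node of rank $h$ is *live* if $Z^{N+h}$ is false at it. For $b\in G^h$, it is *$b$-open* if $O^{N+h}_b$ is false at it. Equivalently, some path labelled $b$, consisting entirely of live nodes, leads from it to a leaf.

**Step 2: covering the live nodes.** A *marking* with word $a=a_1\dots a_d$ is a set $M$ of live nodes with two properties:

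- the word of every node in $M$ is a prefix of $a$;
- for $e<d$, a node with word $a_1\dots a_e$ lies in $M$ iff some but not all of its $a_{e+1}$-children lie in $M$.

We claim that every live node $x$ lies in a marking. Let $h$ be its rank, and let $B=\{b\in G^h\mid x\text{ is $b$-open}\}$. Then $Q^{N+h}_{\varepsilon,B}$ is false at $x$. Since (Cw-Path) makes $Q^{N+h}_{\varepsilon,\emptyset}$ true, $B$ is nonempty.

If all ancestors of $x$ are live, take a path of live nodes from the root through $x$ to a leaf. It is a marking, because every child on the path has a copy off the path.

Otherwise, let $x_0$ be the nearest ancestor of $x$ that is not live. Let $x_0,\dots,x_l=x$ be the path to $x$, with labels $c_1,\dots,c_l$. Put

$$
Q_j:=Q^{N+h+l-j}_{c_{j+1}\dots c_l,\;B}\qquad(0\le j\le l).
$$

Since $Z^{N+h+l}$ holds at $x_0$, (Cw-Path) gives $Q_0$ at $x_0$. But $Q_l$ fails at $x_l$. So for some $j<l$, $Q_j$ holds at $x_j$ and $Q_{j+1}$ fails at $x_{j+1}$.

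The antecedent of $Q_j$ must then fail at $x_j$. This means that, for some $b\in B$, all $c_{j+1}$-children of $x_j$ are $(c_{j+2}\dots c_l\,b)$-open. From each of these children choose a live path with that label to a leaf, and let the path from $x_{j+1}$ pass through $x$.

The union of these paths is a marking, whose word is the word of $x$ followed by $b$. Indeed, each marked inner node has one marked child and an unmarked copy of it. The node $x_j$ is unmarked and all its $c_{j+1}$-children are marked. No other unmarked node has a marked child.

**Step 3: changing the leaves.** Choose markings $M_1,\dots,M_g$, with words $a^1,\dots,a^g$, that cover the live nodes. Choose distinct words $y_1,\dots,y_g$ longer than $N$.

For each leaf $x$, apply Theorem 1 finitely many times to its tree. We obtain a tree $\hat x$ such that the words longer than $N$ in $\mathrm{tr}_\psi(\hat x)$ are exactly the $y_l$ with $x\in M_l$. For an inner node $x$, let $\hat x$ have the variables of $x$, and let its $i$-successors be the trees $\hat z$ for the $i$-children $z$ of $x$.

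By induction on the rank $h$ of $x$:

1. $\hat x$ agrees with $x$ on $\Phi$, on the $\psi_k$-traces for $k<m$, and on the words of length at most $N+h$ in the $\psi$-trace.
2. The words longer than $N+h$ in $\mathrm{tr}_\psi(\hat x)$ are exactly the words $by_l$ such that $x\in M_l$ and $b$ is the suffix of $a^l$ of length $h$.

For the first statement, (1) handles the nonempty words, and $\Phi$ is then handled by induction on subformulas, as in (M2). The second follows from (1) and the definition of a marking, since a word $by_l$ with $|b|$ given determines $l$.

Thus $\mathrm{tr}_\psi(\hat x)$ contains a word longer than $N+h$ iff $x$ is live. By the conditions $U^n$ with $n<N+h$, the variable $q_\varepsilon$ holds at $x$ iff $x$ is not live and its $\psi$-trace has no nonempty word of length at most $N+h$. Consequently $q_\varepsilon\leftrightarrow Cw\psi$ holds at every $\hat x$.

The new root satisfies $\alpha_0$, and every tree within $d$ steps of it is some $\hat x$. Hence it satisfies $\alpha$. ∎

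**Lemma 7 (Normal form).** *In each of the two systems, every formula is provably equivalent to a member of $L(\Psi)$, for some basis $\Psi$ in the language of that system.*

*Proof.* All formulas below belong to the language of the system. By Lemmas 5 and 6, a member of $L(\Psi)$ that holds at all trees is provable. Also $\vdash Cw\varphi\leftrightarrow Cw\neg\varphi$, by (Cw-Unf) and (RE). So for $\varphi,\varphi'\in L(\Psi)$,

$$
\varphi\simeq\varphi'\quad\text{implies}\quad\vdash Cw\varphi\leftrightarrow Cw\varphi'.\tag{2}
$$

To *split* $\psi_k$ to depth $n$, replace it in the basis by the formulas $Kw_u\psi_k$, $u\in G^n$. In the later members, replace $Cw\psi_k$ using the equivalence

$$
\vdash\ Cw\xi\ \leftrightarrow\ \bigwedge_{1\le|s|\le n}Kw_s\xi\ \wedge\bigwedge_{u\in G^n}Cw\,Kw_u\xi,\tag{3}
$$

which follows from (Cw-Unf). The result $\Psi'$ is a basis, by soundness and Lemma 1. The same replacement turns each member of $L(\Psi)$ into a provably equivalent member of $L(\Psi')$.

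We treat the $Cw$-subformulas of a given formula from the inside out, starting with the empty basis. It suffices to show that, given a basis $\Psi$ and $\varphi\in L(\Psi)$, splitting and appending produce a basis $\Psi'$ such that $Cw\varphi$ has a provable equivalent in $L(\Psi')$.

If $\varphi$ is trivial, then $\vdash Cw\varphi$ by (2) and (NEC). If $\varphi\simeq\nabla_u\psi_k$ for some $k,u$, split $\psi_k$ to depth $|u|$ and use (2).

In the remaining case, for each $k$ there is at most one $u$ with $\psi_k\simeq\nabla_u\varphi$, by Lemma 1(c). Let $n$ bound the lengths of these words. Split each such $\psi_k$ to depth $n-|u|$, rewriting $\varphi$ accordingly. Each member $\psi$ of the new basis is now of one of two kinds:

- $\psi\simeq\nabla_v\varphi$ for some $v\in G^n$;
- $\nabla_s\psi\not\simeq\nabla_t\varphi$ for all $s,t$, by Lemma 1(b).

Append those $Kw_v\varphi$, $v\in G^n$, that are not $\simeq$-equivalent to a member. By Lemma 1 the result is a basis, and (2) and (3) give the required equivalent of $Cw\varphi$. ∎

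**Theorem 2.** *For every finite nonempty $G$, the system $\mathbb{CW}$ is sound and weakly complete over $\mathcal K$, and $\mathbb{KCW}$ is sound and weakly complete over $\mathcal D$. In both cases every satisfiable formula holds at a tree, hence in a finite model, and validity is decidable.*

*Proof.* Soundness is Proposition 1. By Lemmas 5–7, every consistent formula holds at a tree. This gives completeness and the finite model property.

The theorems are recursively enumerable. Truth at a tree is decidable, since for $Cw$ only words up to the height of the tree need to be checked. So the non-theorems are recursively enumerable too. ∎

### 4.3 Single-agent and Multi-agent Cases

(Cw-Path) is an infinite family of schemas. We now determine when this can be avoided. By a *schema* we mean the set of substitution instances of one formula.

**Theorem 3.** *The $\mathbf{Cw}$-formulas valid over $\mathcal K$ can be axiomatized by finitely many schemas and the rules (MP), (NEC), (RE) iff $|G|=1$. In that case (Cw-Path) can be replaced by*

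$$
Cw\varphi\to Kw_1Cw\varphi,\tag{Cw-Kw}
$$

$$
\neg Kw_1\chi\wedge Kw_1\varphi\wedge Kw_1Cw\varphi\wedge Kw_1(\chi\to Cw\varphi)\to Cw\varphi.\tag{Cw-Back}
$$

*Proof.* **One agent.** (Cw-Kw) is valid because successors with the same trace agree on $Cw\varphi$. The antecedent of (Cw-Back) implies that all successors satisfy $Cw\varphi$ and agree on $\varphi$. They then have the same trace, so this schema is valid too.

By Lemma 4, it suffices to verify (Cw-Path) in any quasi-model in which all theorems of the finite system hold everywhere. Apply Lemma 3, taking $D^n_a$ to be the truth of $Z^n$. Condition (D1) is immediate. Put $\xi=Kw_1^{n+1}\varphi$. Then $Z^{n+1}=Cw\xi$, and $Z^n\leftrightarrow(\xi\wedge Cw\xi)$ holds everywhere. So (D2) follows from (Cw-Back) for $\xi$. For (D3), note that $Cw\xi$ implies both $Kw_1\xi$ and $Kw_1Cw\xi$.

**At least two agents.** Let $\mathbb{CW}_{n_0}$ be $\mathbb{CW}$ with (Cw-Path) restricted to degree at most $n_0$. Its theorems are closed under substitution. By Theorem 2, any finite set of valid schemas is derivable in some $\mathbb{CW}_{n_0}$. So it suffices to show that every $\mathbb{CW}_{n_0}$ is incomplete.

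We build a quasi-model. A *state* is an infinite word over $G$ or a symbol $\bullet$. Put $\mathrm{next}_i(i\pi)=\pi$, and $\mathrm{next}_i(x)=\bullet$ for all other states $x$. There are two worlds over each state, and one further world $r$.

- The $i$-successors of a world over $x$ are the two worlds over $\mathrm{next}_i(x)$.
- The $1$-successors of $r$ are the four worlds over $\pi_1=1^\omega$ and $\pi_2=1^{n_0}2^\omega$. For $i\ne1$, its $i$-successors are the two worlds over $\bullet$.
- The variable $p$ holds at exactly one world over each state. All other variables are false everywhere.
- By recursion on the nesting of $Cw$, declare $Cw\varphi$ true at $w$ iff all $Kw_s\varphi$, $s\in G^+$, hold at $w$ and, in case $w$ lies over an infinite word, $\varphi$ is trivial in the sense of Section 3.1.

By Lemma 1(a), $\varphi$ is trivial iff $Kw_i\varphi$ is. Hence (Cw-Unf) holds everywhere. The rules preserve the property of being both valid and true everywhere in this quasi-model.

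To check (Cw-Path), extend $\mathrm{tr}_\varphi(w)$ by the infinite word $\pi$ whenever $w$ lies over $\pi$ and $\varphi$ is nontrivial. Let $D^n_a(w)$ say that this extended trace has no word that is longer than $n$ and begins with $a$. Conditions (D1) and (D2) follow from the definitions and (1).

For (D3), the $i$-successors agree on the relevant finite words by (1). They also agree on whether they carry an infinite word beginning with $a$. Indeed, they lie over one state, except for the $1$-successors of $r$, and $\pi_1,\pi_2$ share their first $n_0$ letters. By Lemma 3, all theorems of $\mathbb{CW}_{n_0}$ hold everywhere.

Finally, consider the instance of (Cw-Path) with $\varphi$ a variable other than $p$, and

$$
\Theta=(p),\qquad a=1,\qquad B=\{b\}\text{ where }b=1^{n_0+1},\qquad n=n_0+2.
$$

Every $Ig_i$ holds everywhere. Each $Z^l$ holds exactly at $r$ and over $\bullet$. Hence $O^l_c$ holds over an infinite word $\pi$ iff $c$ is not a prefix of $\pi$.

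The antecedent of the instance holds at $r$. The worlds over $\pi_2$ satisfy $O^{n_0+1}_b$, and the worlds over $\pi_1$ falsify $Q^{n_0+1}_{\varepsilon,B}$. So $Q^{n_0+2}_{1,B}$ fails at $r$, and this valid instance is not a theorem of $\mathbb{CW}_{n_0}$. ∎

## 5 Expressivity

Theorem 2 covers $\mathbf{KCw}$ only over serial frames. That restriction cannot be dropped, because $K_i$ can detect dead ends.

We use the following theorem of Harel [3]. Let a finite set $T$ of square tiles with coloured edges and a tile $t_0\in T$ be given. It is $\Sigma^1_1$-complete to decide whether there is a tiling $\tau:\mathbb N\times\mathbb N\to T$, with matching adjacent edges, such that $\tau(0,j)=t_0$ for infinitely many $j$. Here $\tau(n,j)$ is the tile in row $n$ and column $j$, and row $n+1$ lies above row $n$.

**Theorem 4.** *For every finite nonempty $G$, satisfiability of $\mathbf{KCw}$-formulas over $\mathcal K$ is $\Sigma^1_1$-complete. In particular, the valid formulas are not recursively axiomatizable.*

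*Proof.* Formulas translate into $L_{\omega_1\omega}$, so a satisfiable formula has a countable model. The existence of such a model, together with an assignment of truth values obeying Definition 1, is a $\Sigma^1_1$ statement. We prove hardness by reduction from the tiling problem.

**The formula.** Write $\Box=K_1$ and $\Diamond=\neg K_1\neg$. Put

$$
\mathit{end}:=\bigwedge_{i\in G}K_i\bot,\qquad \mathit{solo}:=\bigwedge_{i\ne1}K_i\bot.
$$

Use each tile as a variable, and take a variable $a_c$ for each colour $c$. Let $\sigma_r,\rho_r$, for $r\in\mathbb Z_3$, be six pairwise incompatible formulas, each the conjunction of $\neg\mathit{end}$ with a different valuation of three further variables. The $\sigma_r$ will mark a spine, and the $\rho_r$ the rows attached to it.

Let $H$ say that at most one tile holds and that, if $t$ holds, every $1$-successor satisfies $\mathit{end}$ or a tile that fits to the right of $t$. Let $\mathit{top}_c$ be the disjunction of the tiles with top colour $c$. Let $\mathit{nb}_c$ be the conjunction of $\neg\mathit{end}$ with the disjunction of the tiles whose bottom colour is not $c$. Define

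$$
\begin{aligned}
\delta_r&:=\neg\mathit{end}\wedge\neg(\rho_r\wedge\mathit{solo}\wedge\Diamond\mathit{end}\wedge\Diamond\neg\mathit{end}\wedge H),\\
\mathit{Row}_r&:=\rho_r\wedge\neg\delta_r\wedge Cw\delta_r\wedge\Box\Box\big(\mathit{end}\vee\textstyle\bigvee T\big),\\
\varphi_{r,c}&:=(\rho_r\wedge\mathit{top}_c)\vee(\rho_{r+1}\wedge\Diamond\mathit{nb}_c)\vee\rho_{r+2},\\
\eta_{r,c}&:=(\rho_r\wedge\Diamond\mathit{nb}_c)\vee(\rho_{r+1}\wedge a_c),\\
\mathit{Sp}_r&:=\mathit{solo}\wedge\Diamond\sigma_{r+1}\wedge\Diamond\mathit{Row}_r\wedge\Box(\sigma_{r+1}\vee\mathit{Row}_r)\wedge\textstyle\bigwedge_c(Cw\varphi_{r,c}\wedge Cw\eta_{r,c}),\\
\delta&:=\textstyle\bigvee_r(\sigma_r\wedge\neg\mathit{Sp}_r),\\
\gamma&:=\neg\mathit{end}\wedge Cw(t_0\wedge\neg\mathit{end}),\\
\alpha_T&:=\sigma_0\wedge\neg\delta\wedge Cw\delta\wedge\Diamond(\mathit{Row}_0\wedge\neg\gamma\wedge Cw\gamma).
\end{aligned}
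$$

We identify the word $1^n$ with the number $n$, and read the indices $r$ modulo $3$.

**From a model to a tiling.** Induction using (1) gives the following fact.

> $(\dagger)$ Let $w_0,\dots,w_n$ be a path of $1$-arrows with $w_n\vDash\xi$. If each of $w_0,\dots,w_{n-1}$ has a $1$-successor with empty $\xi$-trace, then $n\in\mathrm{tr}_\xi(w_0)$.

Let $g\vDash\mathit{Row}_r$, so that the $\delta_r$-trace of $g$ is empty. A shortest path from $g$ to a $\delta_r$-world would satisfy the hypothesis of $(\dagger)$, with dead ends as the required successors. Hence there is no such path. So every world reachable from $g$ is a dead end or satisfies $\rho_r\wedge\mathit{solo}\wedge\Diamond\mathit{end}\wedge\Diamond\neg\mathit{end}\wedge H$. By $(\dagger)$ and (1) we obtain:

> $(\ddagger)$ If $\xi$ is false at dead ends and $w$ is reachable from $g$ in zero or more steps, then $\mathrm{tr}_\xi(w)$ is the set of lengths of paths from $w$ to $\xi$-worlds.

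In particular, the $\delta$-trace of $g$ is empty.

Now let $x_0\vDash\alpha_T$. A shortest path from $x_0$ to a $\delta$-world cannot enter a row, since no $\sigma_r$-world is reachable from there. So each world on it before the last satisfies some $\sigma_r\wedge\mathit{Sp}_r$, and has a $\mathit{Row}_r$-successor. By $(\dagger)$ this contradicts $\neg\delta\wedge Cw\delta$. Hence every reachable $\sigma_r$-world satisfies $\mathit{Sp}_r$.

Choose a path $x_0,x_1,\dots$ with $x_n\vDash\sigma_n$, and successors $g_n$ of $x_n$ with $g_n\vDash\mathit{Row}_n$, where $g_0\vDash\neg\gamma\wedge Cw\gamma$. From each $g_n$ choose an infinite path, with $g_n$ at position $0$. By $(\ddagger)$, no world reachable from $g_0$ satisfies $\gamma$. So each such world, other than a dead end, reaches a world satisfying $t_0\wedge\neg\mathit{end}$ in one or more steps. We can therefore let the path from $g_0$ visit $t_0$ infinitely often.

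Let $\tau(n,j)$ be the unique tile at position $j+2$ of the path from $g_n$. Such a tile exists by $\mathit{Row}_n$ and $H$, and horizontal neighbours match by $H$.

For vertical neighbours, let $c$ be the top colour of $\tau(n,j)$, and put $\varphi=\varphi_{n,c}$. By $(\ddagger)$, $j+2\in\mathrm{tr}_\varphi(g_n)$. Since $x_n\vDash Cw\varphi$, also $j+2\in\mathrm{tr}_\varphi(x_{n+1})$. So $x_{n+1}$ has a successor $y$ with $j+1\notin\mathrm{tr}_\varphi(y)$.

Suppose that $y\vDash\sigma_{n+2}$. Then $y$ has a $\sigma_n$-successor, whose $\varphi$-trace is empty, and a $\mathit{Row}_{n+2}$-successor, whose $\varphi$-trace is $\mathbb N$. This puts $j+1$ in $\mathrm{tr}_\varphi(y)$, a contradiction. Hence $y\vDash\mathit{Row}_{n+1}$.

On the worlds reachable from $y$ or $g_{n+1}$, the formulas $\varphi$ and $\eta_{n+1,c}$ agree. Since $x_{n+1}\vDash Cw\eta_{n+1,c}$, it follows that $j+1\notin\mathrm{tr}_\varphi(g_{n+1})$. By $(\ddagger)$, position $j+1$ of the path from $g_{n+1}$ falsifies $\Diamond\mathit{nb}_c$. So $\tau(n+1,j)$ has bottom colour $c$.

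**From a tiling to a model.** Take worlds $x_n$ and $g_{n,j}$, for $n,j\in\mathbb N$, and one dead end. Only agent $1$ has arrows. The successors of $x_n$ are $x_{n+1}$ and $g_{n,0}$. The successors of $g_{n,j}$ are $g_{n,j+1}$ and the dead end.

Make $\sigma_n$ true at $x_n$ and $\rho_n$ true at each $g_{n,j}$. Put the tile $\tau(n,j)$ at $g_{n,j+2}$, and no tile elsewhere. Make $a_c$ true at $g_{n+1,j}$ iff the bottom colour of $\tau(n,j)$ is not $c$. Then $g_{n,0}\vDash\mathit{Row}_n$, and $g_{0,0}\vDash\neg\gamma\wedge Cw\gamma$.

Fix $r\in\{0,1,2\}$ and a colour $c$. For $\varphi_{r,c}$ and for $\eta_{r,c}$, the recurrence (1) reads

$$
\mathrm{tr}(x_l)=1+\big(\mathrm{tr}(x_{l+1})\,\triangle\,\mathrm{tr}(g_{l,0})\big)\qquad(l\ge r).
$$

Given the traces of the rows, it has a unique solution, by induction on the length of words. For $n\equiv r$, put

$$
A_n=\{j\mid\tau(n,j)\text{ has top colour }c\},\qquad
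A'_n=\{j\mid\tau(n,j)\text{ has bottom colour other than }c\}.
$$

In the following table, the row traces are given by $(\ddagger)$ and the vertical matching of $\tau$. The spine traces are correct because they satisfy the recurrence.

| | $g_{n,0}$ | $g_{n+1,0}$ | $g_{n+2,0}$ | $x_n$ | $x_{n+1}$ | $x_{n+2}$ |
|---|---|---|---|---|---|---|
| $\varphi_{r,c}$ | $2+A_n$ | $1+(\mathbb N\setminus A_n)$ | $\mathbb N$ | $\emptyset$ | $2+A_n$ | $1+\mathbb N$ |
| $\eta_{r,c}$ | $1+A'_n$ | $A'_n$ | $\emptyset$ | $\emptyset$ | $1+A'_n$ | $\emptyset$ |

So $x_n\vDash\mathit{Sp}_n$ for all $n$. Thus $\delta$ is false everywhere, and $x_0\vDash\alpha_T$. ∎

**Corollary 1.** *Over $\mathcal K$, no formula of the modal $\mu$-calculus is equivalent to $Cw\,p$, even for one agent.*

*Proof.* Substitution into such a formula would give a computable, equivalence-preserving translation of $\mathbf{KCw}$ into the $\mu$-calculus. Satisfiability in the $\mu$-calculus is decidable [7], which contradicts Theorem 4. ∎

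## 6 Conclusion and Future Work

Over arbitrary frames, the logic of $Kw_i$ and $Cw_5$ is completely axiomatizable and decidable, although $Cw_5$ lies beyond the $\mu$-calculus. With the usual rules it is finitely axiomatizable exactly in the single-agent case. In that case $Cw_5$ coincides with the iterated definition $Cw_3$ of [1], so the results cover $Cw_3$ as well. Adding 'knowing that' preserves axiomatizability over serial frames and destroys it over all frames.

Our decision procedure gives no complexity bound, and the exact complexity remains to be determined. We have also not treated $Cw_5$ over $\mathcal{KD}45$, or the two multi-agent versions of $Cw_3$.
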